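# State-Dependent Noise and Doubly Exponential Mixing of Langevin Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly a Langevin process can mix when its noise covariance depends on the state. Take the potential $|x|^2/2$ on $\mathbb R^d$ and smooth covariances that stay within a fixed factor $\kappa>1$ of isotropic. The worst-case mixing time is $\exp(\exp(\Theta(d)))$, however close $\kappa$ is to one. For $L_*$-Lipschitz covariances it is $L_*^{\Theta(d)}$, for $L_*$ ranging from polynomial to doubly exponential in $d$. We also show that the best constant in the Krylov–Safonov Harnack inequality is $\exp(\kappa^{\Theta(d)})$ for $\kappa\ge2$ and all large $d$. As an application, Stochastic Gradient Descent (SGD) with step size $\delta$ can remember its initialization for $\delta^{-\Omega(d)}$ steps on a quadratic objective.

## 1 Introduction

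The noise in SGD changes with the iterate. To account for this, Cheng, Yin, Bartlett and Jordan (2020) study the recursion
$$w_{k+1}=w_k-\delta\nabla U(w_k)+\sqrt\delta\,\xi(w_k,\eta_k),\tag{1}$$
where $\xi(x,\cdot)$ is centered with covariance $M(x)^2$. They show that for small $\delta$ it stays close, at all times, to the diffusion
$$dx_t=-\nabla U(x_t)\,dt+M(x_t)\,dB_t,\tag{2}$$
and they bound the time needed to approach the invariant law $p^*$ of (2).

Their bound is exponential in a power of the Lipschitz constant of the noise, even when $U$ is strongly convex. They suggest that a varying covariance can hinder mixing much as a nonconvex potential does. This leaves open how much harm the noise can do on its own, and which of its features is responsible.

We answer both questions. Let $\kappa$ bound the ratio between any two eigenvalues of $M^2$, at any two points, and put
$$D=d\log\frac{(\kappa+1)^2}{4\kappa}.$$
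Thus $D\asymp d(\kappa-1)^2$ for $\kappa\le2$, and $D\asymp d\log\kappa$ for $\kappa\ge2$. Informally, our contributions are as follows.

1. Theorem 1 treats $U(x)=|x|^2/2$, for which constant noise mixes in time $O(\log d)$. With state-dependent noise, the worst case satisfies $\log\log t_{\rm mix}\asymp D$. The slowdown is visible in the expected value of $U$.
2. Theorem 2 shows that the dependence on the Lipschitz constant of the covariance is polynomial, of degree $\Theta(d)$ for fixed $\kappa$. Theorem 3 gives the upper bounds for nonconvex potentials as well.
3. Theorem 4 shows that the best Harnack constant $\mathcal H$ for elliptic equations in nondivergence form satisfies $\log\log\mathcal H\asymp D$. A double exponential is therefore unavoidable in the Krylov–Safonov theory.
4. Corollary 5 realizes the examples by ordinary SGD on a finite sum.

## 2 Related Work

With constant noise, mixing is well understood for convex potentials (Altschuler and Talwar, 2022). Slow mixing comes from the modes of the target; see, for example, Cheng, Fu and Farnia (2024). Wojtowytsch (2021) studies how state-dependent noise affects the selection of minima. Rates for (2) have been obtained by reflecting a constant part of the noise (Priola and Wang, 2006; Gorham et al., 2019; Cheng et al., 2020). We use that coupling in Lemma 13.

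Krylov and Safonov (1980) proved a Harnack inequality whose constant does not depend on the smoothness of the coefficients. Tracking the usual proofs gives constants that are at least doubly exponential in $d$. Radial solutions give the much smaller lower bound $\exp(c\kappa d)$. Safonov (1987) showed that the Hölder exponent can be arbitrarily small in dimension three. For equations in divergence form, the constant is at most $\exp(C_d\sqrt\kappa)$ (Bombieri and Giusti, 1972). We know of no earlier doubly exponential lower bound, either for the Harnack constant or for the mixing time of (2).

Our upper bound is a quantitative form of the Krylov–Safonov argument. It uses sliding paraboloids (Savin, 2007; Wang, 2013), and it avoids covering lemmas by following an idea of Mooney (2019).

The lower bound is the main new step. It is related in spirit to Nadirashvili's (1997) many-scale example of nonuniqueness for diffusions, and to the hierarchical error correction of Gács (1986). We use neither construction.

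## 3 Motivating Example

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\theta=\frac1{12}\log\kappa$ and $h=\log\cosh\theta$. On $\mathbb T$ define
$$v(y)=\cosh\theta-\sinh\theta\cos y,\qquad a=e^{2\theta}v^2,\qquad f=1/v,\qquad g=v\cosh\theta.\tag{3}$$
Then $1\le a\le\kappa^{1/3}$. The averages of $v^{-1}$ and $v^{-2}$ over $\mathbb T$ are $1$ and $\cosh\theta$. Consequently:

- $f$ has mean one under the uniform law, which is invariant for the generator $\partial_y^2$;
- $g$ has mean one under the law proportional to $dy/a$, which is invariant for $a\,\partial_y^2$;
- $fg=e^h>1$ everywhere.

Now take $q$ independent coordinates. At every point of $\mathbb T^q$, one of $\prod_if(y_i)$ and $\prod_ig(y_i)$ is at least $e^{hq/2}$. By Markov's inequality, the first event is exponentially rare under the first noise, and the second under the second. The coordinates thus record which noise is in use. A state-dependent noise can read this record and maintain it.

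One such memory fails after a time exponential in $q$. But the same coordinates carry another memory at the finer scale $Ky$, another at $K^2y$, and so on. When one scale begins to fail, we copy the record to the next. Losing the record then requires failures at a fixed fraction of all scales.

The difficulty is that each scale we steer uses up some of the allowed variation in the covariance. We show that it suffices to steer two scales at a time, and that $e^{\Omega(hq)}$ scales can be used. Appendix A makes this description rigorous.

## 4 Assumptions and Definitions

Write $A=M^2/2$, so that (2) has generator $\mathcal L=\operatorname{tr}(A\nabla^2)-\nabla U\cdot\nabla$.

**Assumption A.** $U$ is smooth, $\nabla U$ is $L$-Lipschitz, and $\nabla U(0)=0$. There are $m>0$ and $R\ge0$ such that $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2$ whenever $|x-y|\ge R$.

**Assumption B.** $A$ is smooth and $I\preceq A(x)\preceq\kappa I$. For some finite $L_A$, we have $\|A(x)-A(y)\|_F\le L_A|x-y|$.

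Apart from smoothness and a choice of units, these follow from the assumptions of Cheng et al. (2020). They imply that (2) has a unique invariant law $p^*$. With $P_t$ the transition semigroup, define
$$t_{\rm mix}=\inf\Big\{t:\ \sup_{|x|\le\sqrt d}\|P_t(x,\cdot)-p^*\|_{\rm TV}\le\tfrac14\Big\}.$$
For $U(x)=|x|^2/2$, let $\mathsf T(d,\kappa)$ be the supremum of $t_{\rm mix}$ over all $A$ satisfying Assumption B. Let $\mathsf T(d,\kappa,L_*)$ be the supremum over those with $L_A\le L_*$.

We write $B_r(y)$ for a Euclidean ball and $B_r=B_r(0)$. Unless stated otherwise, $c$ and $C$ are positive universal constants. Our lower bounds assume that
$$D\ge C_0\log(2d\kappa)\tag{4}$$
for a large universal $C_0$. This holds whenever $d\ge C$ and $\kappa\ge1+C\sqrt{(\log d)/d}$.

## 5 Main Results

**Theorem 1.** *Under (4),*
$$\exp(e^{cD})\le\mathsf T(d,\kappa)\le\exp(e^{2D}).$$
*The lower bound is witnessed by a diagonal, periodic $A$. For this $A$ there are points $x^+,x^-\in\bar B_{1/4}$ such that the solutions $x^\pm_t$ started there satisfy*
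$$\mathbb EU(x_t^-)-\mathbb EU(x_t^+)\ge\tfrac d4(\kappa^{2/3}-\kappa^{1/3})\qquad\text{for }1\le t\le\exp(e^{cD}).$$

Both expectations are at most $\kappa d$, so for fixed $\kappa$ they differ by a constant factor. The covariance in Theorem 1 oscillates on extremely fine scales. The next theorem shows how much oscillation a given slowdown requires.

**Theorem 2.** *Assume (4), and let $(2d\kappa)^C\le L_*\le\exp(e^{cD})$. Then*
$$L_*^{\,c_\kappa d}\le\mathsf T(d,\kappa,L_*)\le L_*^{\,C\kappa d}.$$
*Here $c_\kappa>0$ depends only on $\kappa$, and $c_\kappa\ge c$ for $\kappa\ge2$.*

Both upper bounds are special cases of the following result, which does not need (4).

**Theorem 3.** *Under Assumptions A and B, with $C$ depending only on $m,L,R$,*
$$\log t_{\rm mix}\le C\kappa d\,\min\big\{e^D\log(2d\kappa),\ \log(2d\kappa(1+L_A))\big\}.$$
*If $U(x)=|x|^2/2$ and $\kappa\le1+d^{-1/2}$, then $t_{\rm mix}\le C\log(2d)$.*

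For the quadratic potential and large $d$, these theorems describe three regimes.

**a. Very weak state dependence.** If $\kappa-1\le d^{-1/2}$, mixing takes logarithmic time, whatever the value of $L_A$.

**b. Weak state dependence.** If $C\sqrt{(\log d)/d}\le\kappa-1\le1$, the worst case is $\exp(\exp(\Theta(d(\kappa-1)^2)))$. The change from logarithmic to superexponential time thus occurs within a factor $O(\sqrt{\log d})$ in $\kappa-1$.

**c. Strong state dependence.** If $\kappa\ge2$, the worst case is $\exp(\kappa^{\Theta(d)})$.

**Remark 1.** A sampler with the corrected generator $e^U\operatorname{div}(e^{-U}A\nabla\,\cdot)$ has spectral gap at least one for $U=|x|^2/2$, by the Gaussian Poincaré inequality. The slowdown comes from the absence of this correction in (2).

We now turn to elliptic equations. Let $\mathcal H(d,\kappa)$ be the least constant such that
$$\sup_{B_{1/2}}u\le\mathcal H(d,\kappa)\inf_{B_{1/2}}u$$
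for every smooth $A$ with $I\preceq A\preceq\kappa I$ and every positive solution of $\operatorname{tr}(A\nabla^2u)=0$ in $B_1$.

**Theorem 4.** *Under (4), $\ \exp(e^{cD})\le\mathcal H(d,\kappa)\le\exp(e^{2D})$.*

**Remark 2.** In every sufficiently large fixed dimension, Theorem 4 rules out a bound of the form $\exp(C_d\kappa)$. We have not optimized the constants. The value of $c$ is small, and the lower bounds say nothing about low dimensions.

## 6 Application to Stochastic Gradient Descent

Consider SGD with batch size one, $w_{k+1}=w_k-\delta\nabla U_{i_k}(w_k)$, where the indices $i_k$ are independent and uniform. Suppose that the average loss is $U(w)=|w|^2/2$. If the gradient covariance is constant, the expected losses of any two runs approach each other at rate $(1-\delta)^{2k}$. A nearly constant covariance gives no such guarantee.

**Corollary 5.** *Assume (4), and let $\exp(-e^{cD})\le\delta\le(2d\kappa)^{-C}$. There are $d(3d+11)$ smooth losses with average $U(w)=|w|^2/2$ for which the following hold.*

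1. *The gradient noise is bounded and Lipschitz, and its covariance lies between $2I$ and $2\kappa I$ at every point.*
2. *There are two initial points whose SGD iterates satisfy $\mathbb EU(w_k^\pm)\le\delta\kappa d$ and*
$$\mathbb EU(w_k^-)-\mathbb EU(w_k^+)\ge\tfrac{\delta d}4(\kappa^{2/3}-\kappa^{1/3})\qquad\text{for }\delta^{-1}\le k\le\delta^{-c_\kappa d/24}.$$

The individual losses depend on $\delta$ and are not assumed convex. This is a worst-case statement about what the objective and the size of the noise can guarantee.

## References

- J. Altschuler and K. Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. arXiv:2210.08448, 2022.
- E. Bombieri and E. Giusti. Harnack's inequality for elliptic differential equations on minimal surfaces. *Invent. Math.* 15, 1972.
- Xiang Cheng, D. Yin, P. Bartlett and M. Jordan. Stochastic gradient and Langevin processes. *ICML*, 2020. arXiv:1907.03215.
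- Xiwei Cheng, K. Fu and F. Farnia. On the hardness of sampling from mixture distributions via Langevin dynamics. arXiv:2406.02017, 2024.
- P. Gács. Reliable computation with cellular automata. *J. Comput. System Sci.* 32, 1986.
- J. Gorham, A. Duncan, S. Vollmer and L. Mackey. Measuring sample quality with diffusions. *Ann. Appl. Probab.* 29, 2019.
- M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- N. Krylov and M. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Izv. Akad. Nauk SSSR Ser. Mat.* 44, 1980.
- C. Mooney. A proof of the Krylov–Safonov theorem without localization. *Comm. PDE* 44, 2019.
- N. Nadirashvili. Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators. *Ann. Scuola Norm. Sup. Pisa* 24, 1997.
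- J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 1956.
- E. Priola and F.-Y. Wang. Gradient estimates for diffusion semigroups with singular coefficients. *J. Funct. Anal.* 236, 2006.
- M. Safonov. Unimprovability of estimates of Hölder constants for solutions of linear elliptic equations with measurable coefficients. *Mat. Sb.* 132, 1987.
- O. Savin. Small perturbation solutions for elliptic equations. *Comm. PDE* 32, 2007.
- Y. Wang. Small perturbation solutions for parabolic equations. *Indiana Univ. Math. J.* 62, 2013.
- S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part II: Continuous time analysis. arXiv:2106.02588, 2021.

# Appendix

## A Proofs of the Lower Bounds

### A.1 Proof Overview

1. In A.2 we turn the example of Section 3 into two Lyapunov functions for a single scale.
2. In A.3 we combine $n$ scales into functions $V^+,V^-$ whose product is very large everywhere.
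3. In A.4 we find, for each of them, a covariance under which it stays small.
4. In A.5 we glue the two covariances. This is possible because the sets where $V^+$ and $V^-$ are small are disjoint.

Assume (4) with $C_0\ge1000$, and put
$$q=\lfloor d/4\rfloor,\qquad H=e^{hq/5}.$$
Since $D\le d\log\kappa$, we have $d\ge C_0$ and hence $q\ge d/6$. Integrating $\tanh6x\le6\tanh x$ gives $D=2d\log\cosh6\theta\le72dh$. Therefore
$$hq\ge D/432\ge1,\qquad \log H\ge D/2160.\tag{5}$$

Call a quantity *moderate* if it is at most $(2d\kappa)^C$, with $C$ independent of $C_0$. For instance, $1/h\le d$ is moderate. We compare finitely many such quantities with $H$, and we choose $C_0$ so that each of them is at most $H^{1/32}$.

A positive smooth function $\Phi$ has *frequency* $\omega$ if $|\partial^\alpha\Phi|\le\omega^{|\alpha|}\Phi$ for all multi-indices $|\alpha|\le3$. Positive linear combinations preserve a common frequency. Frequencies add under products. If $\Phi$ has frequency $\omega$, then $1/\Phi$ has frequency $3\omega$.

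### A.2 One Scale

Let $\omega=(2\kappa)^{C_1}$ for a large universal $C_1$, and set
$$\tau=\log(e+8\omega/h),\qquad\lambda=\frac{hq}{8\tau},\qquad\nu=\lceil40\theta/h\rceil.$$
These numbers and $1/\lambda$ are moderate.

**Lemma 6.** *There are functions $F,G$ on $\mathbb T^q$, of frequency $\omega$, such that*
$$\sum_i\partial_i^2F\le\lambda(1-F),\qquad\sum_ia(y_i)\partial_i^2G\le\lambda(1-G),\qquad FG\ge2H^2,\qquad G\le H^{\nu/4}.$$

*Proof.* Let $(\alpha,u_0)$ be either $(1,f)$ or $(a,g)$, and solve $\partial_su_s=\alpha u_s''$ on $\mathbb T$. The maximum principle gives $u_s\ge1/\kappa$.

The functions $\partial_su_s$ and $\partial_s^2u_s$ solve the same equation. They are therefore bounded by their initial suprema, which are at most $(2\kappa)^C$ by (3). As $\alpha\ge1$, this bounds $u_s''$ and $(\partial_su_s)''$. By periodicity it bounds $u_s'$ and $(\partial_su_s)'$, and hence also $u_s'''=(\partial_su_s/\alpha)'$. For large $C_1$, then, $u_s$ has frequency $\omega$ and $|\partial_su_s|\le\omega u_s$.

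Wirtinger's inequality gives
$$\frac d{ds}\int(u_s')^2=-2\int\alpha(u_s'')^2\le-2\int(u_s')^2.$$
The mean of $u_s$ under the law proportional to $dy/\alpha$ stays equal to one. Thus $u_s\le1+\omega e^{-s}$ for large $C_1$, and so $u_\tau\le e^{h/8}$.

Put $\Pi_s(y)=\prod_{i\le q}u_s(y_i)$ and
$$\Phi=\lambda e^{-hq/4}\int_0^\tau e^{\lambda s}\Pi_s\,ds.$$
Each variable occurs in only one factor of $\Pi_s$, so $\Pi_s$ and $\Phi$ have frequency $\omega$. Since $e^{\lambda\tau}\Pi_\tau\le e^{hq/4}$, integration by parts in $s$ gives
$$\sum_i\alpha(y_i)\partial_i^2\Phi=\lambda e^{-hq/4}(e^{\lambda\tau}\Pi_\tau-\Pi_0)-\lambda\Phi\le\lambda(1-\Phi).$$
Also $\Pi_s\ge e^{-q\omega s}\Pi_0$, so $\Phi\ge e^{-hq/4}\Pi_0\,h/(16\tau\omega)$.

Let $F$ and $G$ be the two functions $\Phi$ obtained in this way. As $fg=e^h$,
$$FG\ge H^{5/2}\big(h/(16\tau\omega)\big)^2\ge2H^2.$$
Finally, $G\le(\max g)^q\le e^{2\theta q}\le H^{\nu/4}$. ∎

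### A.3 Two Lyapunov Functions

Fix an integer $n$ with $1\le n\le H^{1/32}$, and set
$$K=\lceil7000\,\kappa\nu\omega^2\tau/h\rceil,\qquad\rho=\lceil4nd\kappa\rceil,\qquad K_l=\rho K^l,\qquad T=H^{n/16}.$$
The ratio $K$ depends only on $\kappa$ and is moderate. Also $\rho\le H^{1/16}$.

Choose four disjoint blocks of $q$ coordinates, indexed by a sign $\sigma\in\{+,-\}$ and a parity. Write $I_l^\sigma$ for the block with sign $\sigma$ and the parity of $l$, and put
$$y_l^\sigma=(K_lx_i)_{i\in I_l^\sigma}\in\mathbb T^q.$$
Starting from $\chi_1^\sigma=S_0^\sigma=1$, define the following functions of $x$, for $1\le l\le n$:
$$W_l^\sigma=F(y_l^{-\sigma})+\chi_l^\sigma G(y_l^\sigma),\qquad\chi_{l+1}^\sigma=\frac1{1+(H/W_l^\sigma)^\nu},\qquad S_l^\sigma=S_{l-1}^\sigma(1+H^{-1/2}W_l^\sigma).$$
A large value of $W_l^\sigma$ means that scale $l$ looks wrong to phase $\sigma$. The factor $\chi^\sigma_{l+1}$ then switches on the next scale. Our Lyapunov functions are
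$$V^\sigma=\sum_{l=1}^nK_l^{-2}(S_l^\sigma-S_{l-1}^\sigma)=H^{-1/2}\sum_{l=1}^nK_l^{-2}S_{l-1}^\sigma W_l^\sigma.\tag{6}$$
All these functions are smooth and positive, with period $2\pi/K_1$ in each coordinate.

Since $K\ge22\nu$, induction on $l$ gives the following frequencies.

| Function | $\chi_l^\sigma$ | $W_l^\sigma$ | $S_l^\sigma$ | $V^\sigma$ |
|---|---|---|---|---|
| Frequency | $18\nu\omega K_{l-1}$ | $2\omega K_l$ | $4\omega K_l$ | $\Omega:=3\omega K_n$ |

**Lemma 7.** *$V^+V^-\ge T^8$ everywhere.*

*Proof.* Fix $x$. Suppose that $\chi_l^\sigma\ge\frac12$ for some sign $\sigma$, as is true for $l=1$. Then
$$W_l^\sigma W_l^{-\sigma}\ge\tfrac12G(y_l^\sigma)F(y_l^\sigma)\ge H^2.$$
So one of $W_l^\pm$ is at least $H$, and the corresponding $\chi_{l+1}^\pm$ is at least $\frac12$. By induction, $W_l^+W_l^-\ge H^2$ for every $l$.

Keeping only the last term in (6), we obtain
$$V^+V^-\ge K_n^{-4}\prod_{l=1}^n\frac{W_l^+W_l^-}{H}\ge K_n^{-4}H^n.$$
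Finally, $K_n^4\le H^{1/4+n/8}\le H^{n/2}$. ∎

### A.4 The Drift Inequality

Let $s_+=1$ and $s_-=\kappa^{2/3}$. For $0\le j\le n$, define the diagonal matrix $A^{\sigma,j}$ that steers scales $j$ and $j+1$:
$$A^{\sigma,j}_{ii}(x)=\begin{cases}s_\sigma\,a(K_lx_i)&\text{if }i\in I_l^\sigma\text{ for some }l\in\{j,j+1\}\cap[1,n],\\ s_\sigma&\text{otherwise.}\end{cases}$$
This is consistent because $I_j^\sigma$ and $I_{j+1}^\sigma$ are disjoint.

Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Put $\vartheta_0^\sigma=1$, and $\vartheta_l^\sigma=\vartheta(H^{-3/4}W_l^\sigma)$ for $l\ge1$. Define
$$\pi_j^\sigma=\vartheta_j^\sigma\prod_{j<l\le n}(1-\vartheta_l^\sigma),\qquad A^\sigma=\sum_{j=0}^n\pi_j^\sigma A^{\sigma,j}.$$
The weights $\pi_j^\sigma$ sum to one. They select the finest scale that looks wrong. We have
$$I\preceq A^+\preceq\kappa^{1/3}I,\qquad\kappa^{2/3}I\preceq A^-\preceq\kappa I.\tag{7}$$

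**Lemma 8.** *For each sign $\sigma$, every $x$, and every vector $b$ with $|b|\le\rho$,*
$$\operatorname{tr}(A^\sigma\nabla^2V^\sigma)+b\cdot\nabla V^\sigma\le\tfrac\lambda4(2-V^\sigma).$$

*Proof.* The left side is affine in the matrix. So it suffices to prove the inequality at $x$ for $\tilde A=A^{\sigma,j}(x)$, where $\pi_j^\sigma(x)>0$. Write $\tilde{\mathcal L}=\operatorname{tr}(\tilde A\nabla^2)+b\cdot\nabla$, and drop the superscript $\sigma$ from $W,\chi,S,V$. The condition $\pi_j^\sigma(x)>0$ implies
$$W_l<H^{3/4}\ \text{ for }l>j,\qquad W_j>\tfrac12H^{3/4}\ \text{ if }j\ge1.\tag{8}$$

*Step 1: separating the scales.* The function $S_{l-1}W_l$ is a sum of two products. Each has a slow factor, $S_{l-1}$ or $S_{l-1}\chi_l$, of frequency $22\nu\omega K_l/K\le\omega K_l$. Each has a fast factor, $F(y_l^{-\sigma})$ or $G(y_l^\sigma)$, of frequency $\omega K_l$.

In $K_l^{-2}\tilde{\mathcal L}(S_{l-1}W_l)$, the terms with two derivatives on the fast factors add up to $S_{l-1}\Gamma_l$, where
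$$\Gamma_l=\sum_{i\in I_l^{-\sigma}}\tilde A_{ii}(\partial_i^2F)(y_l^{-\sigma})+\chi_l\sum_{i\in I_l^\sigma}\tilde A_{ii}(\partial_i^2G)(y_l^\sigma).$$
The other second-order terms contribute at most $(66d\kappa\nu\omega^2/K)S_{l-1}W_l$. Since $\rho\le K_l/K$, the first-order terms contribute at most $(2d\omega/K)S_{l-1}W_l$. Using $d/\lambda\le48\tau/h$ and the choice of $K$, we get
$$K_l^{-2}\tilde{\mathcal L}(S_{l-1}W_l)\le S_{l-1}\big(\Gamma_l+\tfrac\lambda2W_l\big).\tag{9}$$

*Step 2: bounding each scale.* Let $E=d\kappa\omega^2$, so that $2\kappa\lambda\le E$. For every $l$ we have $\Gamma_l\le EW_l$. We claim the better bound
$$\Gamma_l\le2E-\lambda W_l\qquad\text{for }l\ge j.\tag{10}$$
On the blocks of sign $-\sigma$ we have $\tilde A_{ii}=s_\sigma$. By Lemma 6, the first sum in $\Gamma_l$ is therefore at most $s_\sigma\lambda(1-F)$. For the second part of $\Gamma_l$ there are two cases.

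- If $l\in\{j,j+1\}$, Lemma 6 bounds it by $s_\sigma\lambda\chi_l(1-G)$.
- If $l\ge j+2$, then (8) gives $\chi_l\le(W_{l-1}/H)^\nu\le H^{-\nu/4}$. Hence $\chi_lG\le1$, and the second part is at most $E$.

In both cases $\Gamma_l\le s_\sigma\lambda(2-W_l)+E$. This proves (10), since $1\le s_\sigma\le\kappa$.

*Step 3: summing.* Let $j'=\max(j-1,0)$. Insert these bounds in (9) and sum as in (6). The increments of $S$ telescope, which gives
$$\tilde{\mathcal L}V\le2E(S_{j'}-1)-\tfrac\lambda2(S_n-S_{j'})+2EnH^{-1/2}S_n.$$
The last term is at most $2EH^{-1/4}S_n$. Also $8EH^{-1/4}\le\lambda/4$, because $32E/\lambda$ is moderate.

If $j\ge1$, then (8) gives $S_{j'}\le2H^{-1/4}S_j\le2H^{-1/4}S_n$. Thus
$$\tilde{\mathcal L}V\le(8EH^{-1/4}-\tfrac\lambda2)S_n\le-\tfrac\lambda4S_n.$$
If $j=0$, then $S_{j'}=1$ and $\tilde{\mathcal L}V\le\frac\lambda2-\frac\lambda4S_n$. The lemma follows from $V\le S_n$. ∎

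### A.5 Gluing the Two Phases

Define
$$\phi=1-\vartheta(V^+/T^4),\qquad A=\phi A^++(1-\phi)A^-,\qquad O^\sigma=\{V^\sigma<T^4/2\}.$$
On $O^+$ we have $\phi=1$. On $O^-$, Lemma 7 gives $V^+>T^4$, so $\phi=0$. Hence $O^+$ and $O^-$ are disjoint, and $A=A^\sigma$ on $O^\sigma$.

The matrix $A$ is smooth, diagonal and periodic, and it satisfies Assumption B. The first partial derivatives of $\phi$, $\vartheta_l^\sigma$ and $a(K_lx_i)$ are at most $C\Omega$. Using $n^3\le K^n$, we get
$$\max\{L_A,\Omega\}\le Cd\kappa n^2\Omega\le(2d\kappa)^CK^{2n}.\tag{11}$$

Let $x^\sigma$ minimize $V^\sigma$. By periodicity we may take $|x^\sigma|\le\pi\sqrt d/K_1\le\frac14$. The Hessian is nonnegative at a minimum, so Lemma 8 gives $V^\sigma(x^\sigma)\le2$.

**Lemma 9.** *Let $U=|x|^2/2$. With probability at least $1-1/T$, the solution of (2) started at $x^\sigma$ stays in $O^\sigma$ throughout $[0,T]$.*

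*Proof.* Put $\Psi(x)=\exp(|x|^2/(4\kappa))$. On $O^\sigma\cap B_\rho$ we have
$$\mathcal LV^\sigma\le\tfrac\lambda4(2-V^\sigma),\qquad\mathcal L\Psi\le\Big(\frac d2-\frac{|x|^2}{4\kappa}\Big)\Psi\le e^{d/2}-\Psi.\tag{12}$$
Stop the process when it leaves this set. By Itô's formula and Markov's inequality, the probability that it stops by time $T$ is at most
$$\frac{2+\lambda T/2}{T^4/2}+(e+e^{d/2}T)\,e^{-\rho^2/(4\kappa)}.$$
The first term is at most $T^{-2}$, since $4+\lambda\le T$. The second is at most $T^{-15}$, since $\rho^2/(4\kappa)\ge d+n\log H$. ∎

### A.6 Proofs of Theorems 1 and 2

The upper bounds follow from Theorem 3, together with (4) for Theorem 1 and the lower bound on $L_*$ for Theorem 2.

By Lemma 9, the laws of $x_t^+$ and $x_t^-$ are at total variation distance at least $1-2/T>\frac12$ for all $t\le T$. Hence $t_{\rm mix}\ge T$.

For Theorem 1, take $n=\lfloor H^{1/32}\rfloor$. Then $T\ge\exp(e^{cD})$ by (5). To compare the losses, put
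$$\Delta=d(\kappa^{2/3}-\kappa^{1/3})\ge4d\theta\ge4,\qquad z(t)=\mathbb EU(x_t^-)-\mathbb EU(x_t^+).$$
Itô's formula gives $\frac d{dt}\mathbb EU(x_t)=-2\mathbb EU(x_t)+\mathbb E\operatorname{tr}A(x_t)$. By (7) and Lemma 9, for $t\le T$,
$$z'\ge-2z+\Delta-2d\kappa/T\ge-2z+\tfrac34\Delta.$$
Since $z(0)\ge-\frac1{32}$, we get $z(t)\ge\frac38(1-e^{-2t})\Delta-\frac1{32}\ge\Delta/4$ for $1\le t\le T$.

For Theorem 2, take $n=\lfloor\log L_*/(4\log K)\rfloor$. The assumed range of $L_*$ ensures that $1\le n\le H^{1/32}$ and that the right side of (11) is at most $L_*$. Then
$$\log T=\frac{nhq}{80}\ge c_\kappa d\log L_*,\qquad c_\kappa=\frac h{3840\log K}.$$
For $\kappa\ge2$ we have $h\ge c\log(2\kappa)$ and $K\le(2\kappa)^C$, so $c_\kappa\ge c$. ∎

### A.7 Proof of Corollary 5

Take $A$ from the proof of Theorem 2, with $L_*=\delta^{-1/24}$. Nash (1956) proved that every smooth Riemannian metric on a compact $d$-manifold is induced by a smooth embedding in $\mathbb R^N$, where $N=d(3d+11)/2$. Apply this to the metric $2A$ on $\mathbb T^d$. It gives smooth periodic functions $\varphi_1,\dots,\varphi_N$ with $\sum_j\nabla\varphi_j\nabla\varphi_j^T=2A$. Define
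$$U_{\pm j}(w)=\tfrac12|w|^2\pm\sqrt{N\delta}\;\varphi_j(w/\sqrt\delta).$$
These losses satisfy the first claim. The rescaled iterates $X_k=w_k/\sqrt\delta$ follow (1), with noise covariance $2A$ and $|\xi|\le\sqrt{2\kappa N}\le L_*$. Start them at $x^\pm$.

Let $\Phi$ be $V^\sigma$ or $\Psi$. Both have frequency $L_*$ on $B_{\rho+1}$, and $d,\rho,1/\lambda\le L_*$. If $|X_k|\le\rho$, the next increment has $\ell^1$ norm at most $2\sqrt\delta L_*^2$, so $\Phi$ changes by a factor of at most $e$ along it. Taylor's formula gives
$$\big|\mathbb E[\Phi(X_{k+1})\mid X_k]-\Phi(X_k)-\delta\mathcal L\Phi(X_k)\big|\le5\delta^{3/2}L_*^9\,\Phi(X_k)\le\delta\min\{1,\lambda/4\}\,\Phi(X_k).$$
The negative terms in (12) absorb this error. The proof of Lemma 9 therefore applies to the chain for $k\delta\le T$.

Finally, $\mathbb EU(X_{k+1})=(1-\delta)^2\mathbb EU(X_k)+\delta\,\mathbb E\operatorname{tr}A(X_k)$. This gives $\mathbb EU(X_k)\le\kappa d$. As in A.6, it also shows that the two expected losses differ by at least
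$$\frac{1-(1-\delta)^{2k}}{2-\delta}\cdot\frac{3\Delta}4-\frac1{32}\ge\frac\Delta4\qquad\text{for }1\le k\delta\le T.$$
Multiply by $\delta$ and use $T\ge L_*^{c_\kappa d}$. ∎

## B Proof of the Upper Bounds (Theorem 3)

### B.1 Proof Overview

We reduce mixing to a lower bound on the overlap of two transition laws, and we show that the process reaches every small ball. We then obtain overlap in two ways. The first uses a measure estimate that does not involve $L_A$. The second uses a coupling at distances below $1/L_A$.

In this appendix $C$ may depend on $m,L,R$, except in Lemma 12. The auxiliary symbols of Appendix A are reused.

### B.2 Overlap and Small Balls

Let $\Psi=|x|^2/(\kappa d)$. Assumption A gives $\mathcal L|x|^2\le-2m|x|^2+2(m+L)R^2+2\kappa d$. Hence
$$P_4\Psi\le\gamma\Psi+K,\qquad\gamma=e^{-8m},\qquad K=(1+(m+L)R^2)/m.$$
Put $\rho^2=\kappa d\max\{1,4K/(1-\gamma)\}$.

**Lemma 10.** *If $\|P_4(x,\cdot)-P_4(y,\cdot)\|_{\rm TV}\le1-\epsilon$ for all $x,y\in\bar B_\rho$, then $t_{\rm mix}\le C/\epsilon$.*

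*Proof.* This is the argument of Hairer and Mattingly (2011). Let $\eta=\epsilon/(2K)$ and $S=\Psi(x)+\Psi(y)$. Consider the cost $\mathbf 1_{x\ne y}(2+\eta S)$ under a maximal coupling of $P_4$.

If $S\le4K/(1-\gamma)$, the expected cost after one step is at most $2-\epsilon+\gamma\eta S$. Otherwise it is at most $2+\frac{1+\gamma}2\eta S$. In both cases the cost contracts by the factor $1-(1-\gamma)\epsilon/4$.

For $|x|\le\sqrt d$ and $y\sim p^*$, the initial expected cost is at most $C$, because $\int\Psi\,dp^*\le K/(1-\gamma)$. Iterating proves the lemma. ∎

**Lemma 11.** *For $x,y\in\bar B_\rho$, $1\le t\le4$ and $0<r\le1$,*
$$P_t(x,B_r(y))\ge\epsilon(r):=\exp\big(-C\kappa d\log(2d\kappa/r)\big).$$

*Proof.* Put $\beta=L(\rho+R)$. Assumption A gives $\nabla U(z)\cdot(z-y)\ge-\beta|z-y|$ for all $z$. For $0<\zeta\le1$, write $v=s+\zeta^2$ and
$$\psi(s,z)=e^{-\beta^2s/2}(\zeta^2/v)^{\kappa d}e^{-|z-y|^2/(2v)}.$$
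Then
$$\frac{\mathcal L\psi}\psi\ge\frac{|z-y|^2}{v^2}-\frac{\kappa d}v-\frac{\beta|z-y|}v\ge\frac{|z-y|^2}{2v^2}-\frac{\kappa d}v-\frac{\beta^2}2=\frac{\partial_s\psi}\psi.$$
So $\psi(t-s,x_s)$ is a bounded submartingale. It follows that
$$P_t(x,B_r(y))+e^{-r^2/(2\zeta^2)}\ge\psi(t,x)\ge\zeta^{2\kappa d}e^{-C\kappa d}.$$
Take $\zeta=r^2/(C'\kappa d)$. Then $r^2/(2\zeta^2)=C'\kappa d/(2\zeta)$. For large $C'$, the second term on the left is at most half of the right side. ∎

### B.3 A Measure Estimate

**Lemma 12.** *Let $u>0$ be a smooth solution of $\partial_tu=\operatorname{tr}(A\nabla^2u)+b\cdot\nabla u$ near $[1,3]\times\bar B_2$, where $I\preceq A\preceq\kappa I$ and $|b|\le\beta$. Put $r=1/(100d(1+\beta))$. Suppose that*
$$\min_{\bar B_r(y)}u(t,\cdot)\le1\qquad\text{for all }(t,y)\in[1,3]\times\bar B_1.$$
*Then, on at least $4/5$ of the volume of $Z=[1,2]\times B_1$,*
$$u\le\Lambda_*:=r^{-2}\exp\big(C\kappa e^D\log(2d\kappa)\big).$$

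*Proof.* Let $Z'=[1,2+r^2]\times\bar B_{1+2r}$, so that $|Z'|\le1.05|Z|$. For $\Lambda\ge2/r^2$, let $\Gamma_\Lambda$ be the set of points of $Z'$ at which
$$u\le\Lambda,\qquad|\nabla u|\le2r\Lambda,\qquad\nabla^2u\succeq-\Lambda I,\qquad\partial_tu\le\Lambda.$$
These sets increase with $\Lambda$. Define
$$\Phi_\Lambda(t,x)=\Big(t-\frac u\Lambda-\frac{|\nabla u|^2}{2\Lambda^2},\ x+\frac{\nabla u}\Lambda\Big).$$

*Step 1: $\Phi_\Lambda(\Gamma_\Lambda)\supset Z$.* Given $(s,y)\in Z$, consider
$$t\mapsto\min_{x\in\bar B_2}\big\{u(t,x)/\Lambda+|x-y|^2/2\big\}-(t-s).$$
This function is positive at $t=s$, and by hypothesis it is at most $r^2-(t-s)$. Let $t\in(s,s+r^2]$ be its first zero, and let $x$ attain the minimum there. Then $|x-y|\le2r$, so $x$ is an interior point. The conditions for a minimum in $x$ and for a first zero in $t$ give $(t,x)\in\Gamma_\Lambda$ and $\Phi_\Lambda(t,x)=(s,y)$.

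*Step 2: Jacobian bounds.* Writing $(s,y)=\Phi_\Lambda(t,x)$, we have $ds=(1-\partial_tu/\Lambda)\,dt-\Lambda^{-1}\nabla u\cdot dy$. So the Jacobian is $\det(I+Q/\Lambda)$, where $Q=\operatorname{diag}(-\partial_tu,\nabla^2u)$.

Let $\hat A=\operatorname{diag}(1,A)$. On $\Gamma_\Lambda$ we have $I+Q/\Lambda\succeq0$ and $\operatorname{tr}(\hat AQ)=-b\cdot\nabla u\le\Lambda$. The arithmetic–geometric mean inequality gives
$$\det(I+Q/\Lambda)\le\frac1{\det\hat A}\Big(\frac{\operatorname{tr}\hat A+1}{d+1}\Big)^{d+1}\le e\Big(\frac{(\kappa+1)^2}{4\kappa}\Big)^{d+1}\le J:=e\kappa e^D.$$
The middle step uses Kantorovich's inequality. For numbers in $[1,\kappa]$, the arithmetic mean is at most $(\kappa+1)^2/(4\kappa)$ times the harmonic mean, and hence at most that multiple of the geometric mean.

On $\Gamma_\Lambda$ we also have $\operatorname{tr}Q/\Lambda\le\operatorname{tr}(\hat A(I+Q/\Lambda))\le3\kappa d$. So for $\Lambda'=60\kappa d\Lambda$, the Jacobian of $\Phi_{\Lambda'}$ on $\Gamma_\Lambda$ lies between $0$ and $e^{\operatorname{tr}Q/\Lambda'}\le e^{1/20}$.

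*Step 3: growth.* The area formula for $\Phi_{\Lambda'}$ gives
$$|Z|\le e^{1/20}|\Gamma_\Lambda|+J\,|\Gamma_{\Lambda'}\setminus\Gamma_\Lambda|.$$
As long as $|\Gamma_\Lambda|\le0.85|Z|$, replacing $\Lambda$ by $\Lambda'$ therefore adds volume at least $|Z|/(10J)$. Start from $\Lambda=2/r^2$. After at most $\lceil10J\rceil$ steps we have $|\Gamma_\Lambda|>0.85|Z|$, and hence $|\Gamma_\Lambda\cap Z|\ge0.8|Z|$. At this point $\Lambda\le\Lambda_*$. ∎

### B.4 A Coupling at Short Distances

**Lemma 13.** *Suppose that $0<\ell\le1$, that $L\ell^2\le\frac14$, and that $\|A(x)-A(y)\|_F\le1$ whenever $|x-y|\le\ell$. Then*
$$\|P_1(x,\cdot)-P_1(y,\cdot)\|_{\rm TV}\le9\sqrt{|x-y|/\ell}.$$

*Proof.* We may assume $|x-y|<\ell$. Put $N=\sqrt{2A-I}\succeq I$, so that $\|N(x)-N(y)\|_F\le\|A(x)-A(y)\|_F$. Let $B,B'$ be independent Brownian motions, and let $\mathbf e$ be the unit vector along $x_t-y_t$. Drive $x_t$ by $dB+N(x_t)dB'$ and $y_t$ by $(I-2\mathbf e\mathbf e^T)dB+N(y_t)dB'$. After they meet, let them move together.

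Write $\varrho=|x_t-y_t|$. While $\varrho>0$ and $\|N(x_t)-N(y_t)\|_F\le1$, Itô's formula bounds the drift of $\sqrt\varrho$ by
$$-\frac{\langle\nabla U(x_t)-\nabla U(y_t),\mathbf e\rangle}{2\sqrt\varrho}-\frac14\varrho^{-3/2}.\tag{13}$$
For $\varrho\le\ell$ this is at most $-\frac18$. So $\varrho$ reaches $\ell$ before $0$ with probability at most $\sqrt{\varrho_0/\ell}$. Its expected exit time from $(0,\ell)$ is at most $8\sqrt{\varrho_0}$. Markov's inequality finishes the proof. ∎

### B.5 Proof of Theorem 3

Let $0<\varphi<1$ be continuous, let $u(t,\cdot)=P_t\varphi$, and let $x,x'\in\bar B_\rho$. Take $\beta=2L$ and $r$ as in Lemma 12. For $t\in[1,3]$ and $y\in\bar B_1$, Lemma 11 gives
$$P_4\varphi(x)=P_{4-t}[u(t,\cdot)](x)\ge\epsilon(r)\min_{\bar B_r(y)}u(t,\cdot).$$
By Lemma 12, $u\le\Lambda_*P_4\varphi(x)/\epsilon(r)$ on $4/5$ of $Z$. In the same way, $1-u\le\Lambda_*(1-P_4\varphi(x'))/\epsilon(r)$ on $4/5$ of $Z$. Adding these inequalities at a common point gives
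$$P_4\varphi(x')-P_4\varphi(x)\le1-\epsilon(r)/\Lambda_*.$$
Taking the supremum over $\varphi$ and applying Lemma 10 proves the first bound.

For the second bound, take $\ell=1/(1+L_A+4L)$ and $r=\ell/700$. At time $3$, the laws from $x$ and $x'$ each give mass at least $\epsilon(r)$ to $B_r$. By Lemma 13, their distance at time $4$ is at most $1-\epsilon(r)/2$. Apply Lemma 10 again.

Finally, let $U=|x|^2/2$ and $\kappa\le1+d^{-1/2}$. Then $\|A(x)-A(y)\|_F\le1$ for all $x,y$, and (13) gives $\mathbb E\sqrt{\varrho_t}\le e^{-t/2}\mathbb E\sqrt{\varrho_0}$. Start one copy from $p^*$, and use Lemma 13 with $\ell=\frac12$. For $|x|\le\sqrt d$ this gives
$$\|P_{t+1}(x,\cdot)-p^*\|_{\rm TV}\le Cd^{1/4}e^{-t/2}.\qquad∎$$

## C Proof of Theorem 4

### C.1 Lower Bound

Take $A,\phi,x^\pm,T$ from the proof of Theorem 1. Let $u$ solve $\operatorname{tr}(A\nabla^2u)=0$ in $B_1$ with boundary values $\phi$.

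The diffusion with this generator leaves $B_1$ in expected time at most one. Apply Lemma 8 with $b=0$. Started at $x^\sigma$, the diffusion has left $O^\sigma$ by that exit time with probability at most $(4+\lambda)/T^4\le1/T$.

Since $\phi=1$ on $O^+$ and $\phi=0$ on $O^-$, we get $u(x^+)\ge1-1/T$ and $u(x^-)\le1/T$. The positive solution $u+1/T$ shows that $\mathcal H(d,\kappa)\ge T/2$. This is the claimed bound, after decreasing $c$.

### C.2 Upper Bound

We follow the standard passage from a measure estimate to Harnack's inequality and keep track of the constants. Let $u>0$ be a solution in $B_1$, with $u(x_0)=1$ for some $x_0\in B_{1/2}$. Put $p=25\kappa d$.

The function $|x-y|^{-\kappa d}$ is a subsolution away from $y$. Let $y\in B_{3/4}$ and $r\le\frac1{20}$. Comparing $u$ with a multiple of $|x-y|^{-\kappa d}-5^{\kappa d}$ on $B_{1/5}(y)\setminus B_r(y)$ gives
$$\min_{\bar B_{1/10}(y)}u\ge r^{\kappa d}\min_{\bar B_r(y)}u.$$
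Apply this $25$ times along the segment from $y$ to $x_0$. We obtain $\min_{\bar B_r(y)}u\le r^{-p}$.

Now apply Lemma 12, rescaled, to the time-independent solution $u$, with $\beta=0$. Put $\Lambda_1=(400d)^p\Lambda_*$. Whenever $s\le1$ and $\bar B_{s/2}(z)\subset B_{3/4}$,
$$u\le\Lambda_1s^{-p}\quad\text{on at least }4/5\text{ of }B_{s/4}(z).\tag{14}$$
Rescaling the case $z=x_0=0$, $s=1$ shows that every positive solution $v$ in a ball $B_s(z)$ satisfies
$$v\le\Lambda_1v(z)\quad\text{on at least }4/5\text{ of }B_{s/4}(z).\tag{15}$$

Let $z$ maximize $(\frac23-|z|)^pu(z)$ over $\bar B_{2/3}$, and call the maximum $S$. Put $\eta=1/(16p\Lambda_1)$ and $s=\eta(\frac23-|z|)$. On $B_s(z)$,
$$u\le(1-\eta)^{-p}u(z)<\Big(1+\frac1{4\Lambda_1}\Big)u(z).$$
Apply (15) to $v=(1+\frac1{4\Lambda_1})u(z)-u$. It gives $u\ge\frac34u(z)$ on $4/5$ of $B_{s/4}(z)$. This set meets the set in (14), so $S\le2\Lambda_1\eta^{-p}$. Therefore
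$$\log\sup_{B_{1/2}}u\le\log(6^pS)\le C(\kappa d)^2e^D\log(2d\kappa).$$
Under (4), the right side is at most $e^{2D}$. ∎
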